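# A Note on Inductive Generalization Relative to a Fixed Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971) showed that a best explanation of finitely many facts, relative to a ground theory, can be computed when there are no function symbols other than constants. We ask what this costs once the theory is fixed.

The simplest question is whether one negative fact refutes the least generalization of some positive facts. Here the facts apply one new predicate, of unbounded arity, to the constants of the theory, and come with no further evidence. This question always lies in NEXP. We show that every NP-hard problem in NEXP is polynomial-time Turing equivalent to it, for some fixed finite set of ground atoms. There are theories which make it complete for any chosen level $\Sigma_k^p$ ($k\ge1$) of the polynomial hierarchy, for PSPACE, and for EXP. No algorithm can tell the NP-complete theories from the NEXP-complete ones.

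When evidence is allowed, deciding whether function-free data have an explanation with at most a given number of clauses is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. This holds even for one fixed theory, with at most four literals of evidence, of unbounded arity, for each fact.

## INTRODUCTION

Plotkin (1971) considers a robot which holds a theory $Th$, made up of ground literals, and seeks the best explanation of what it observes. The search is unsolvable in general. It is solvable when the only function symbols are constants, which is his subcase S1. The method is to form least generalizations relative to $Th$ and test them for consistency.

The facts change from one problem to the next, while the theory stays the same. One might therefore hope to refine the solvability result by sorting theories into a few kinds, according to the cost of the test, and giving a procedure for recognizing each kind. We show that this hope fails. Every degree of difficulty from NP-complete to NEXP-complete belongs to some theory, and even the two extremes cannot be told apart.

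The closest earlier work is that of Willard (2010). He proved that definability by an existentially quantified conjunction of atoms is coNEXP-complete on a domain of fixed size. Ten Cate and Dalmau (2012) proved the same for a single binary relation on a domain of unbounded size. In both results the relations, which correspond to $Th$, are part of the input. On a two-element domain the problem is tractable (Creignou, Kolaitis and Zanuttini 2008). Gottlob, Leone and Scarcello (1999) studied induction with a bound on the size of the hypothesis, and found $\Sigma_2^p$-complete problems. Plotkin's problem has no such bound.

In algebraic language, our question is the subpower membership problem for the idempotent operations which preserve a fixed finite set of relations. That problem has mostly been studied for a fixed finite set of *operations*. It is then in EXP, and examples complete for EXP (Kozik 2008) and for NP and PSPACE (Bulatov, Kozik, Mayr and Steindl 2016) are known. Theorems saying that a class of problems contains every degree in some range have been proved in other settings by Feder and Vardi (1998) and by Bodirsky and Grohe (2008).

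Our main difficulty is the upper bound. A theory built to simulate one computation can be presented with facts which its builder did not intend. These may describe half an input, or several inputs at once, or may prescribe part of the computation. We must ensure that no such misuse yields a harder problem.

We follow Plotkin's division into philosophy, mathematics and computation. The first part states the question and the second constructs the theories. The third draws the consequences and finds the exact complexity of deciding, in subcase S1, how many clauses are needed.

## PHILOSOPHY

### Explanations

The *data* consist of a conjunction $Th$ of ground literals, some ground literals $f_i$, called facts, and for each fact a conjunction $e_i$ of ground literals, called its evidence. The data are assumed consistent. Throughout, they contain no function symbols other than constants.

Let $C_i$ be the clause $e_i\to f_i$, and let $\overline{Th}$ be the set of complements of the literals of $Th$. A set $H$ of clauses is an *explanation* if:

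E1 each $C_i\cup\overline{Th}$ is subsumed by a member of $H$;

E2 $H$ is consistent with the data.

Plotkin's problem $J$ asks for an explanation with as few clauses as possible, ties being broken by further rules. We shall only count clauses, so our results do not depend on those rules.

### Experiments

A *theory* will now mean a finite set of ground atoms. Let $D$ be its set of constants. An *experiment* over it is a list of facts
$$P(a_1),\ \dots,\ P(a_n),\ \neg P(b),$$
all with empty evidence. Here $P$ does not occur in the theory, the tuples $a_i$ and $b$ lie in $D^k$, and $b$ is none of the $a_i$. Both $n$ and $k$ vary with the experiment.

The experiment is *refuting* if the least generalization of its positive facts, relative to $Th$, is inconsistent with the data. We write $\mathrm{Ref}(Th)$ for the set of refuting experiments.

For example, suppose the theory says that three birds are crows, and the experiment finds two of them black and the third not. The least generalization amounts to 'all crows are black', and the experiment is refuting.

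Any program for problem $J$ must decide $\mathrm{Ref}(Th)$. By lemma 1 below, an experiment is refuting exactly when its best explanation has more than two clauses.

As usual, EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. Hardness and completeness refer to polynomial-time many-one reductions.

## MATHEMATICS: HOMOMORPHISMS, LAWS AND HIDDEN SOLUTIONS

### Least generalizations and homomorphisms

We recall the form of the least generalization of $n$ ground clauses whose constants lie in $D$ (Plotkin 1970). For $z\in D^n$, let $\langle z\rangle$ be the constant $d$ if $z=(d,\dots,d)$, and otherwise a variable peculiar to $z$.

Choose one literal from each clause, all with the same predicate symbol and sign. This choice gives a literal with that symbol and sign, whose $j$th argument is $\langle z\rangle$, where $z$ lists the $j$th arguments of the chosen literals. The least generalization consists of all literals so obtained. It subsumes the given clauses, and is subsumed by every clause which does so. To generalize relative to $Th$, one applies this construction to the clauses $C_i\cup\overline{Th}$ (Plotkin 1971, lemma 5).

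A theory may be regarded as a relational structure on $D$. Relations are defined on $D^n$ coordinatewise. A map $f:D^n\to D$ is *idempotent* if $f(d,\dots,d)=d$ for every $d$.

*Lemma* 1

Suppose the facts are $P(a_1),\dots,P(a_n),\neg P(b)$, where $P$ occurs in neither the theory nor the evidence. Let $G$ be the least generalization, relative to $Th$, of the clauses $C_i$ of the positive facts.

(1) Every explanation has at least two clauses. There is one with exactly two iff $G$ is consistent with the data.

(2) Suppose the data form an experiment, and let $z_j\in D^n$ list the $j$th entries of $a_1,\dots,a_n$. The experiment is refuting iff some idempotent homomorphism $f:D^n\to D$ has $f(z_j)=b_j$ for all $j$.

*Proof.* (1) A clause which accounts, as in E1, for both a positive fact and the negative one contains no $P$-literal. It therefore has an instance all of whose literals are contradicted by the data. So an explanation needs two clauses. If it has only two, one of them subsumes $G$, and $G$ is consistent with the data. Conversely, a consistent $G$ forms an explanation together with the ground clause of the negative fact.

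(2) Here $G$ is a definite clause whose body does not contain $P$. It is inconsistent with the data iff one of its ground instances has head $P(b)$ and body contained in $Th$. A ground substitution is given by an idempotent map $D^n\to D$. It sends the body into $Th$ iff that map is a homomorphism. ∎

In particular, $\mathrm{Ref}(Th)$ is always in NEXP.

### Laws about sets

*Definition.* A *law* is a sentence $\theta=\forall x_1\dots x_r\,\theta_0$, where $\theta_0$ is quantifier-free and has no equality symbol, and whose terms are built with the Boolean set operations and the constants $\emptyset$ and $I$.

A *model on* a non-empty finite set $I$ interprets the relation symbols as relations between subsets of $I$, so that $\theta$ is true. A *pin* is a literal whose arguments are subsets of $I$, written as bit strings. A *pin problem* consists of $I$, listed in full, and a list of pins. It is *satisfiable* if some model on $I$ makes the pins true.

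The next lemma turns a law into a theory. Reading the elements of a product as bit strings is the device of Willard and of ten Cate and Dalmau. The relations $R_1,\dots,R_4$ are there to control the unintended homomorphisms.

*Lemma* 2

From a law $\theta$ which has a model, one can construct a theory for which the following can be done in polynomial time.

(1) Given a pin problem with at least one pin, find an experiment which is refuting iff the problem is satisfiable.

(2) Given an experiment, either establish that it is not refuting, or find a list of pin problems which are all satisfiable iff it is refuting.

*Proof.* Let $A$ consist of the pairs $(Q,\varepsilon)$, where $Q$ is a relation symbol of $\theta$ and $\varepsilon$ is a bit string whose length is the arity of $Q$. Let $B=\{0,1\}$, and let $D$ be the disjoint union of $A$ and $B$. Each relation of the theory will be the union of a part on $A$ and a part on $B$.

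The relation $R_0$ has one place for each atom of $\theta_0$. An assignment of bits to $x_1,\dots,x_r$ gives a bit value to every term, and so turns every atom into an element of $A$. The resulting tuples form the $A$-part. The $B$-part consists of the assignments of truth values to the atoms which make $\theta_0$ true.

Put $E(X)=\{(x,y,x',y')\in X^4 : x=y \text{ or } x'=y'\}$. The other relations are given in table 1. Both parts of all five relations are non-empty.

Table 1

| | part on $A$ | part on $B$ |
|---|---|---|
| $R_1$ | $A^2$ | $B^2$ |
| $R_2$ | $E(A)$ | $B^4$ |
| $R_3$ | all $(a,a,a,a)$ | $E(B)$ |
| $R_4$ | all $(a,a,a',a')$ | all $(u,u,v,v)$ and all $(u,v,u,v)$ |

Identify a ground atom $Q(X_1,\dots,X_m)$ over $I$ with a point of $A^I$. Its $i$th coordinate is $(Q,\varepsilon)$, where $\varepsilon$ records which of the $X_j$ contain $i$. Call the remaining points of $A^I$ *mixed*.

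Every map $\varphi:A^I\to B$ preserves $R_1,\dots,R_4$. It preserves $R_0$ iff its values on the ground atoms form a model of $\theta$. So a homomorphism $A^I\to B$ is a model, together with arbitrary values at the mixed points.

For $S\subseteq\{1,\dots,n\}$, let the *component* $D_S$ consist of the points of $D^n$ whose coordinates lie in $A$ exactly on $S$. Write such a point as $(x,u)$, where $x\in A^S$ and $u$ lists the coordinates in $B$. Every related tuple of points lies within one component. Hence a homomorphism on $D^n$ may be chosen on each component separately.

We claim that *a homomorphism $f:D_S\to D$ either depends on at most one coordinate, or has the form $f(x,u)=\varphi(x)$, where $S\ne\emptyset$ and $\varphi:A^S\to B$ is a homomorphism.*

We use the familiar fact that an operation preserving $E(X)$ depends on at most one argument. Indeed, suppose it separates two points which differ only at $i$, and two which differ only at $j\neq i$. These four points are related by $E(X)$ in each coordinate, but their images are not.

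By $R_1$, the image of $f$ lies wholly in $A$ or wholly in $B$.

Suppose it lies in $A$. Applying $R_3$ to $(x,u),(x,u),(x,v),(x,v)$ shows that $f$ depends only on $x$. By $R_2$ it then depends on at most one coordinate.

Suppose it lies in $B$. If $f$ depends only on $x$, the claim holds. Otherwise choose $x$ for which $f(x,\cdot)$ is not constant. Given $u$, choose $v$ with $f(x,u)\ne f(x,v)$. Applying $R_4$ to $(x,u),(x,v),(x',u),(x',v)$ gives $f(x',u)=f(x,u)$ for every $x'$. So $f$ depends only on $u$, and by $R_3$ it depends on at most one coordinate. This proves the claim.

(1) Take the coordinates to be the elements of $I$ and one more. For each pin, with atom $x\in A^I$ and truth value $\beta$, give $P$ two places. Their columns $z_j$ are $(x,0)$ and $(x,1)$, and $b_j=\beta$ in both. The tuple $b$ differs from every $a_i$.

A homomorphism meeting these demands sends $D_I$ into $B$. As just shown, it depends there only on $x$ or only on $u$. In the second case the demands make it constant. Thus in either case:

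(∗) on $D_I$ we have $f(x,u)=\varphi(x)$, where $\varphi$ gives a model of the pins.

Conversely, any model of the pins gives such a map on $D_I$. We complete it by the first projection on the other components. The result is idempotent, since $D_I$ contains no constant tuple. Now apply lemma 1.

(2) List the demands $f(z_j)=b_j$ and $f(d,\dots,d)=d$. A component with no demand can be mapped by a projection. Consider each of the others in turn.

A map $z\mapsto g(z_i)$ on the component is a homomorphism iff $g$ is a homomorphism from the $i$th factor to $D$. There are boundedly many $g$, so we can try all these maps. If one meets the demands, discard the component.

Otherwise only the second alternative of the claim remains. It requires that $S$ be non-empty, that all demanded values lie in $B$, and that demands with the same $x$ agree. If any of these fails, the experiment is not refuting. If they hold, omit the demands at mixed points. The rest form a pin problem on $S$, which is satisfiable iff the demands on this component can be met. ∎

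### A law which writes out a system of constraints

*Definition.* A *family* assigns to each binary word $w$ a system $\Phi_w$ of Boolean constraints, each on at most four unknowns. The unknowns are named by the strings of length $s(|w|)$, where $s$ is a polynomial with $s(\ell)>\ell$. Given $w$ and values for at most four unknowns, it must be decidable in polynomial time whether they violate a constraint whose unknowns are all among these.

We shall use the theorem that definite clauses capture polynomial time on words (Papadimitriou 1985; *see* Dantsin, Eiter, Gottlob and Voronkov 2001). Represent a non-empty word $c_1\dots c_s$ by the atoms $Edge_{c_i}(i-1,i)$, with two constants naming the ends $0$ and $s$. For every polynomial-time set of words, one can construct a finite program of function-free definite clauses which derives an atom $Acc$ iff the word is in the set. Every variable in the head of a clause occurs in its body.

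*Lemma* 3

From a family one can construct a law, which has a model and contains a unary symbol $V$, for which the following can be done in polynomial time.

(1) Given $w$, find a non-empty list of pins on $I=\{1,\dots,s(|w|)\}$ such that the interpretations of $V$ in its models are exactly the solutions of $\Phi_w$. Subsets of $I$ are here identified with strings.

(2) Given any pin problem, find a propositional formula $\Psi$, and possibly a word $w$, such that the problem is satisfiable iff $\Psi\wedge\Phi_w$ is. The formula may share unknowns with $\Phi_w$. If no word is produced, $\Phi_w$ is omitted.

*Proof.* Let $\hat w$ be $w10\dots0$, padded to length $s(|w|)$. A list $(\hat w,x_1,\dots,x_4)$ of strings of this length is a word over $\{0,1\}^5$. For each $\varepsilon\in\{0,1\}^4$, take a program with goal $Acc_\varepsilon$ which accepts exactly those lists in which giving the values $\varepsilon$ to $x_1,\dots,x_4$ violates a constraint of $\Phi_w$. The programs share no predicate symbols except the $Edge$ symbols.

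Write $\mathbf x$ for $x_1,\dots,x_4$. Put $1\cdot t=t$ and $0\cdot t=\emptyset$. The law is the conjunction of the following, for all $\sigma,\tau\in\{0,1\}$ and $\delta,\varepsilon\in\{0,1\}^4$.

L1 The relation $\approx$ is an equivalence, respected by the set operations and by all the other relations, and $\emptyset\not\approx I$.

L2 $Step_\sigma(c,d)\to (c\setminus d\approx\emptyset\ \wedge\ c\not\approx d)$.

L3 $Step_\sigma(c,d)\wedge Step_\tau(c,d')\to d\approx d'$, and $\neg(Step_0(c,d)\wedge Step_1(c,d'))$.

L4 $On(\mathbf x,\emptyset)$, and
$$On(\mathbf x,c)\wedge Step_\sigma(c,d)\wedge\bigwedge_{j=1}^4\big(x_j\cap(d\setminus c)\approx\delta_j\cdot(d\setminus c)\big)\ \to\ On(\mathbf x,d)\wedge Edge_{\sigma\delta}(\mathbf x,c,d).$$

L5 The clauses of the programs, with $\mathbf x$ added to the arguments of every atom, and the two constants read as $\emptyset$ and $I$.

L6 $On(\mathbf x,I)\wedge Acc_\varepsilon(\mathbf x)$ implies that the truth values of $V(x_1),\dots,V(x_4)$ are not $\varepsilon$.

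We call the symbols which carry $\mathbf x$ *auxiliary*. Each quadruple has its own copy of the computation, so a pin on an auxiliary symbol disturbs only one copy.

There is a model: take $\approx$ to be equality, the $Step$ relations to be empty, and the auxiliary relations to be as small as possible. We prove (2) in three stages.

*The congruence.* A congruence on the subsets of $I$ is agreement on some subset of $I$, which we call its support. Set $K=I$ and repeat the following until nothing changes.

(a) For a positive pin $X\approx Y$, delete the symmetric difference $X\triangle Y$ from $K$.

(b) For a positive pin $Step_\sigma(C,C')$, delete $C\setminus C'$.

(c) For positive pins $Step_\sigma(C,C')$ and $Step_\tau(F,F')$ with $C\cap K=F\cap K$, delete $C'\triangle F'$.

By L1–L3 and induction, the support of every model of the pins remains inside $K$.

Given such a model, shrink $\approx$ to agreement on $K$. Shrink each $Step_\sigma$ to the pairs which agree on $K$ with one of its positively pinned pairs. Then L1 still holds. The conclusions $c\setminus d\approx\emptyset$ and $d\approx d'$, and the positive pins, hold by construction. Everywhere else these symbols occur only negatively. So we still have a model of the pins.

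We may therefore intersect all sets with $K$, read $\approx$ as equality, and regard the $Step$ relations as known. We check directly that $K\neq\emptyset$, that L2 and L3 hold, and that the pins on $\approx$ and $Step$ hold. If a check fails, we return a false $\Psi$.

*The auxiliary relations.* For each $\mathbf x$, L4 and L5 amount to definite clauses whose auxiliary atoms all carry that $\mathbf x$. In L6 these atoms occur only negatively. So we may take the auxiliary relations to be the least ones which contain their positive pins and are closed under L4 and L5.

Call $\mathbf x$ *marked* if some pinned auxiliary atom carries it. For a marked $\mathbf x$ the least relations can be computed in polynomial time. For the arities are fixed, and every argument of a derived atom is $\emptyset$, or $K$, or a set occurring in a pin.

If a negative pin is contradicted, we return a false $\Psi$. Otherwise let $\Psi$ be the conjunction of the pins on $V$ and the conditions which L6 imposes on $V$ at marked quadruples.

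*The unmarked quadruples.* Follow the $Step$ relations from $\emptyset$. By L2 and L3 this gives a unique strictly increasing chain, with a unique label $\sigma$ on each step. Call the differences of consecutive members *blocks*.

For an unmarked $\mathbf x$, the atom $On(\mathbf x,K)$ is derived iff the chain reaches $K$ and every $x_j$ is a union of blocks. In that case the blocks partition $K$, so their unions correspond one-to-one with bit strings. The $Edge$ atoms carrying $\mathbf x$ then represent exactly the word formed by the labels and the four strings.

If the chain does not reach $K$, or its labels do not spell a word $\hat w$, the unmarked quadruples impose nothing. We return $\Psi$ alone.

If the chain reaches $K$ and spells $\hat w$, they impose precisely their constraints from $\Phi_w$. At marked quadruples the auxiliary relations are at least as large as they would be without pins, so the corresponding constraints of $\Phi_w$ are already in $\Psi$. Thus the whole condition on $V$ is $\Psi\wedge\Phi_w$. This proves (2).

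For (1), use the pins $Step_{\hat w_i}(\{1,\dots,i-1\},\{1,\dots,i\})$. Then $K=I$, no quadruple is marked, and $\Psi$ is empty. None of the shrinkings above changes $V$, so the assertion follows. ∎

### Systems whose solutions are hidden

One danger remains. The formula $\Psi$ can ask for a solution of $\Phi_w$ with prescribed values, and this may be harder than asking for any solution. We need a family in which a few values reveal nothing.

This is the aim of the zero-knowledge proofs of Kilian, Petrank and Tardos (1997). The construction below adapts the additive sharing of Ishai, Sahai and Wagner (2003).

We use the standard tableau construction (Papadimitriou 1994, chapter 20). It describes a computation of exponential length by a circuit in which the type and inputs of a gate are computable in polynomial time from its name. In particular, for $L\in\mathrm{NEXP}$ and a word $w$, it gives a 3-CNF formula which is satisfiable iff $w\in L$. The formula has $N=2^{\mathrm{poly}(|w|)}$ variables and $N$ clauses, and its $e$th clause is computable in polynomial time from $w$ and $e$.

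*Lemma* 4

For every $L\in\mathrm{NEXP}$ there is a family with the following properties.

(1) $\Phi_w$ is satisfiable iff $w\in L$.

(2) From $w$ and a list $Y$ of unknowns, one can compute in polynomial time a list $Y'\supseteq Y$ such that, if $w\in L$, every assignment to $Y'$ satisfying the constraints within $Y'$ extends to a solution.

*Proof.* Values are added modulo 2. Replace each variable $t_v$ of the 3-CNF formula by a sum $t_{v,1}+\dots+t_{v,N}$ of unknowns, called its *shares*.

Clause $e$ says that a product of three factors, each of the form $t_v$ or $t_v+1$, is zero. Absorb any constant into the first summand of its factor, and multiply out. With $M=N^3$, the clause becomes
$$\pi_{e,1}+\dots+\pi_{e,M}=0,$$
where each $\pi_{e,m}$ depends on at most three shares.

For each $e$ and $m$, introduce a *row* of unknowns $y_{e,m,0},\dots,y_{e,m,M}$. For $1\le l\le M$, abbreviate $y_{e,m,l}+y_{e,m,l-1}$ to $d_{e,m,l}$. The constraints are
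$$y_{e,m,0}=0,\qquad y_{e,m,M}=\pi_{e,m},\qquad d_{e,m,m}=0,\qquad d_{e,m,l}=d_{e,l,m}.$$
Strings which name none of these unknowns are left unconstrained. This defines a family.

In a solution, $\sum_m\pi_{e,m}$ is the sum of the entries of a symmetric matrix with zero diagonal, and so is zero. The sums of the shares therefore satisfy the formula, and $w\in L$. The converse follows from the construction below with $Y=Y'=\emptyset$.

If $3|Y|\ge N$, form $Y'$ by adding to $Y$ all the shares and all the rows. These comprise $O(N^7)$ unknowns, which is polynomial in $|Y|$, and (2) is immediate.

Suppose $3|Y|<N$. Call a row *touched* if it meets $Y$. Form $Y'$ by adding to $Y$:

(a) for each touched row $(e,m)$, its two ends and the shares in $\pi_{e,m}$;

(b) for touched rows $(e,m)$ and $(e,l)$, not necessarily distinct, the unknowns $y_{e,m,l-1}$ and $y_{e,m,l}$.

Let $w\in L$, and take an assignment satisfying the constraints within $Y'$. It fixes fewer than $N$ shares, so every variable has a free share. Choose the remaining shares so that their sums satisfy the formula. Complete the touched rows arbitrarily. Every constraint involving no untouched row lies within $Y'$, and so holds.

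Now fix $e$ and omit it from the notation. Let $T$ and $U$ index the touched and the untouched rows. The set $U$ is not empty. For $m\in U$ and $l\in T$, put $d_{m,l}=d_{l,m}$. It remains to find a symmetric matrix on $U$, with zero diagonal, whose row sums are
$$\rho_m=\pi_m+\sum_{l\in T}d_{l,m}.$$
Each touched row $l$ has sum $\pi_l$, and the entries indexed by $T\times T$ cancel. Hence
$$\sum_{m\in U}\rho_m=\sum_{m\in U}\pi_m+\sum_{l\in T}\pi_l=0.$$
Choose $m_0\in U$. Put $d_{m,m_0}=d_{m_0,m}=\rho_m$ for the other $m\in U$, and make the remaining entries zero. All the row sums are then correct. Taking partial sums gives values for the untouched rows which satisfy every constraint. ∎

### A theory for every degree

*Theorem* 1

For every $L\in\mathrm{NEXP}$ there is a finite set $Th$ of function-free ground atoms such that:

(1) $L$ is polynomial-time many-one reducible to $\mathrm{Ref}(Th)$;

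(2) from any experiment over $Th$ one can compute, in polynomial time, a propositional formula and a list of words, such that the experiment is refuting iff the formula is satisfiable and all the words are in $L$.

In particular, if $L$ is NP-hard, then $L$ and $\mathrm{Ref}(Th)$ are polynomial-time Turing equivalent. The theory can be computed from a machine for $L$ and its time bound.

*Proof.* Take the family of lemma 4, its law from lemma 3, and the theory of that law from lemma 2. Each construction is effective. The first parts of the three lemmas give (1).

For (2), lemma 2 either rejects the experiment, in which case we return a false formula, or gives a list of pin problems. Lemma 3 turns each of these into a formula $\Psi$, perhaps with a word $w$.

When there is a word, let $Y$ list the unknowns of $\Phi_w$ which occur in $\Psi$, and find $Y'$ by lemma 4. Let $\Psi'$ be $\Psi$ together with the constraints within $Y'$, which we find by trying all quadruples and all their values. By lemma 4, $\Psi\wedge\Phi_w$ is satisfiable iff $w\in L$ and $\Psi'$ is satisfiable. When there is no word, put $\Psi'=\Psi$.

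Return all the words, and the conjunction of the formulas $\Psi'$ with their unknowns renamed apart. ∎

## COMPUTATION

### Some theories, and the impossibility of recognizing them

Each of NP, $\Sigma_k^p$ ($k\ge1$), PSPACE, EXP and NEXP has a complete problem, lies between NP and NEXP, and is closed under the reduction in theorem 1(2). So for each of these classes there is a theory for which $\mathrm{Ref}(Th)$ is many-one complete.

The same argument applies to the problems reducible to the existential theory of the real numbers, which lie in PSPACE (Canny 1988). Thus there is a finite list of ground atoms relative to which refuting a generalization is exactly as hard as deciding whether polynomial equations have a real solution.

Plotkin's unsolvability theorem depends on function symbols. Without them every instance of problem $J$ can be solved, but unsolvability returns when we ask about its cost.

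*Theorem* 2

There is no algorithm which, given a theory for which $\mathrm{Ref}(Th)$ is either NP-complete or NEXP-complete, says which it is. In particular, it is undecidable whether $\mathrm{Ref}(Th)\in\mathrm{NP}$.

*Proof.* The two cases are exclusive, since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem (Cook 1973). Fix a NEXP-complete set $L_0$. For a Turing machine $\mathcal M$, put
$$L=\{0w : w\in\mathrm{SAT}\}\ \cup\ \{1w : w\in L_0 \text{ and } \mathcal M \text{ halts on blank tape within } |w| \text{ steps}\}.$$
A machine and time bound for $L$, and hence the theory of theorem 1, can be computed from $\mathcal M$.

If $\mathcal M$ never halts, then $L$ is NP-complete, and so is $\mathrm{Ref}(Th)$. If $\mathcal M$ halts, the second part of $L$ differs finitely from a copy of $L_0$, and $\mathrm{Ref}(Th)$ is NEXP-complete. The supposed algorithm would therefore solve the halting problem. ∎

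### The cost of evidence

So far the consistency test has been a search for one homomorphism, because there was a least interpretation in which to look. Evidence containing literals of both signs takes this away, and adds an alternation.

Recall that $L\in\mathrm{NEXP}^{\mathrm{NP}}$ iff there are a polynomial $p$ and a polynomial-time predicate $T$ such that
$$w\in L\iff\exists q\,\forall y\ T(w,q,y),$$
where $q$ and $y$ range over strings of length $2^{p(|w|)}$ (*see* Haase 2014).

*Theorem* 3

It is $\mathrm{NEXP}^{\mathrm{NP}}$-complete to decide whether function-free data, with predicates of unrestricted arity, have an explanation with at most a given number of clauses. There is a fixed theory for which this remains so when the number is two, exactly one fact is negative, and each fact has at most four literals of evidence.

*Proof.* Membership. Given an explanation, assign each fact to a clause which accounts for it. Replace each clause used by the relative least generalization of its facts. The new clauses follow from the old, so they form an explanation.

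It therefore suffices to guess a partition of the facts and a Herbrand model of the data, and then to check every ground instance of the least generalizations. The model, the clauses and each substitution have at most exponential size.

Hardness. Let $L$ be complete for the class, with $T$ as above. Write $p$ for $p(|w|)$, and put $h=p+2$. The tableau construction gives a family whose unknowns include $q_\alpha$ for $\alpha\in\{0,1\}^p$, such that a string $q$ extends to a solution iff $T(w,q,y)$ fails for some $y$.

For each $\alpha$ add two $h$-tuples $u_\alpha,v_\alpha$ of unknowns, with binary constraints saying that
$$(u_\alpha,v_\alpha)=\begin{cases}(01\alpha,\ 0^h)&\text{if } q_\alpha=1,\\ (1^h,\ 01\alpha)&\text{if } q_\alpha=0.\end{cases}$$
Name each of these unknowns by $\alpha$ followed by a suffix independent of $\alpha$. Call the enlarged system $\Phi_w$.

Lemmas 3(1) and 2(1) give a fixed theory and, for each $w$, an experiment with $n=|I|+1$ positive facts. We now supply evidence. Recall that a ground atom over $I$, followed by a bit, is a point of $D^n$. Define tuples of $h+1$ points by
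$$U_\alpha=\big((\emptyset\approx\emptyset,\,0),\ (V(u_{\alpha,1}),1),\ \dots,\ (V(u_{\alpha,h}),1)\big),$$
$$W_\alpha=\big((I\approx I,\,0),\ (V(v_{\alpha,1}),0),\ \dots,\ (V(v_{\alpha,h}),0)\big).$$
Let $U_\alpha(i)$ and $W_\alpha(i)$ be the tuples of their $i$th coordinates. With a new predicate symbol $Q$, give the $i$th positive fact the evidence
$$\bigwedge_\alpha \big(Q(U_\alpha(i))\wedge\neg Q(W_\alpha(i))\big).$$
For $i\le p$ these tuples depend only on the $i$th bit of $\alpha$, and for $i>p$ they do not depend on $\alpha$. So there are at most four distinct literals, and they can be written down in polynomial time. Give the negative fact the evidence $Q(1,1^h)\wedge\neg Q(1,0^h)$.

The data are consistent. For $i\in I$, the asserted $Q$-atoms begin with the constant $(\approx,00)$ and the denied ones with $(\approx,11)$. The last positive fact has evidence $Q(0,1^h)\wedge\neg Q(0,0^h)$. Moreover, the data say nothing about the atoms $Q(1,01\alpha)$.

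To choose one asserted $Q$-atom from each positive fact is to choose the bits of $\alpha$, and likewise for the denied atoms. Hence the least generalization $G$ is that of the original experiment, with the further literals $\neg Q\langle U_\alpha\rangle$ and $Q\langle W_\alpha\rangle$ for all $\alpha$. Here the brackets are applied to each point.

In seeking a Herbrand model of $G$ and the data, we may make the predicates of $Th$ true only where $Th$ requires it, and make $P$ false only at $b$. Only $Q$ remains to be chosen. Then $G$ is false iff some homomorphism $f$ as in lemma 1(2) makes every $Q(f(U_\alpha))$ true and every $Q(f(W_\alpha))$ false.

By (∗), its converse, and lemma 3(1), these homomorphisms yield exactly the solutions of $\Phi_w$, with $f(U_\alpha)=(1,u_\alpha)$ and $f(W_\alpha)=(1,v_\alpha)$. By the constraints on $u_\alpha$ and $v_\alpha$, the condition on $Q$ says just that each $q_\alpha$ is the truth value of $Q(1,01\alpha)$.

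So $G$ is consistent with the data iff some $q$ extends to no solution, that is, iff $w\in L$. Lemma 1(1) completes the proof. ∎

One may also move the theory into the evidence of every fact, which leaves $G$ unchanged. So hardness holds with $Th$ empty, with one predicate symbol in the facts, and with that symbol absent from the evidence. These are the three restrictions under which Plotkin states his unsolvability theorem.

## CONCLUSIONS

The function-free case of Plotkin's problem is solvable, and theorem 3 gives the exact complexity of deciding how many clauses it requires. Fixing the theory and removing the evidence does not lead to a short list of cases. The most elementary consistency test then takes every NP-hard degree in NEXP, and no algorithm can determine from the theory even whether the test is in NP.

Two limits should be noted. The arity of the facts must be allowed to grow, since otherwise a fixed theory has only finitely many experiments, apart from repetitions. Also, our construction leaves a satisfiability problem behind, and so says nothing about degrees which are not NP-hard. We do not know whether all of those occur, or whether one can recognize the theories whose test runs in polynomial time.
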